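\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{informal}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\RT}{\textsc{RT}}

\title{Transformers Inside Recurrent Transformers:\\
Exact Simulation without Induction on Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Recurrent Transformer layer stores keys and values computed from its output, whereas a Transformer layer computes them from its input. \citet{oncescu2026} prove that, in the absence of normalization, a Recurrent Transformer of width $3d'$ can nevertheless reproduce every attention score and layer output of a width-$d'$ Transformer of the same depth. We give a simpler proof of the full theorem. The Transformer runs unchanged in one block of coordinates, while the other two blocks take turns holding a read-only copy of the layer input. This removes both the induction over positions and the scratch space that the original construction must clear at every layer. We also give a short counting proof of the paper's other theorem, which expresses gradients under uniform attention through Stirling numbers.
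\end{abstract}

\section{Introduction}

In a Transformer \citep{vaswani2017attention}, all keys and values of a layer are determined before the layer attends to anything. The Recurrent Transformer (\RT) of \citet{oncescu2026} instead lets each position attend to the same layer's outputs at earlier positions. Their Transformer Generalization theorem (Theorem~1 there, made formal as Theorem~A.1) shows that this change loses no representational power, up to a factor of $3$ in width. It is the main subject of this note. We also treat their second theorem (Theorem~4.1 there), which concerns gradients.

\paragraph{(i) Representation.}
The original simulation follows the recurrence token by token: correct earlier keys give a correct attention output, which gives a correct layer output, which gives a correct new key. This loop can be avoided. If a layer never writes to the coordinates from which it reads keys and values, then its input and output give the same keys and values, whatever attention computes. The Transformer's residual updates can then be performed in place on a second copy of the input.

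\paragraph{(ii) Stability.}
The original gradient calculation solves a recurrence in product form, then expands the product using the rising-factorial identity. Neither step is needed, since deleting one cycle from a permutation gives the very same recurrence.

\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:repr}, we describe the simpler simulation. It has the same width, depth and exactness as the original and makes no additional assumptions. The proof is in Appendix~\ref{app:sim}.
\item In Section~\ref{sec:stab}, we identify the gradient as an average over permutations. The proof is in Appendix~\ref{app:stab}.
\end{itemize}
Neither proof invokes an outside result.

\section{Architectures and notation}
\label{sec:arch}

\paragraph{Notation.}
We use the setting of the formal theorem of \citet{oncescu2026}: one head, no normalization, and separate parameters in each layer. A layer of width $d$ consists of matrices $Q,K,V\in\R^{d\times d}$ and a map $\MLP:\R^d\to\R^d$. Attention is the weighted average
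\[
\Attn\big((k_1,v_1),\ldots,(k_i,v_i),q\big)
=\frac{\sum_{j\le i}\exp(\langle k_j,q\rangle)\,v_j}{\sum_{j\le i}\exp(\langle k_j,q\rangle)},
\]
and the numbers $\langle k_j,q\rangle$ are its \emph{scores}. Primes mark quantities belonging to the simulated Transformer.

\subsection{The Transformer layer}
A layer of width $d'$ maps $x'_1,\ldots,x'_N$ to $y'_1,\ldots,y'_N$ by
\begin{align*}
a'_i&=\Attn\big((K'x'_1,V'x'_1),\ldots,(K'x'_i,V'x'_i),\,Q'x'_i\big),\\
y'_i&=x'_i+a'_i+\MLP'(x'_i+a'_i).
\end{align*}

\subsection{The Recurrent Transformer layer}
A layer of width $d$ maps $x_1,\ldots,x_N$ to $z_1,\ldots,z_N$ by
\begin{align*}
a_i&=\Attn\big((Kz_1,Vz_1),\ldots,(Kz_{i-1},Vz_{i-1}),(Kx_i,Vx_i),\,Qx_i\big),\\
z_i&=x_i+a_i+\MLP(x_i+a_i).
\end{align*}
The pair $(Kx_i,Vx_i)$ is called \emph{temporary}, and the pair $(Kz_i,Vz_i)$ \emph{persistent}.

\subsection{Closest Related Work}
The only earlier proofs we know of are those in Appendices~A and~B of \citet{oncescu2026}. Our simulation takes three ideas from theirs: splitting the embedding into three blocks, protecting a copy of the input, and exchanging the roles of two blocks between layers.

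Their construction sends attention to a scratch block, which must be zero on entry. The MLP then assembles $x'_i+a'_i$ from two blocks, overwrites the remaining block with the output, and resets the scratch block. Correctness is shown by induction on $i$. Our choice of parameters removes the assembly, the reset and the zero invariant. The read-only observation removes the induction, and would do so for their parameters as well. Table~\ref{tab:compare} compares the two constructions.

\begin{table}[t]
\centering
\caption{One layer of each simulation. A star denotes arbitrary contents.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \citet{oncescu2026} & This note\\
\midrule
Layer input & $(x';\,*;\,0)$ & $(x';\,x';\,*)$\\
After attention & $(x';\,*;\,a')$ & $(x';\,x'+a';\,*)$\\
Layer output & $(x';\,y';\,0)$ & $(x';\,y';\,y')$\\
Blocks whose contents the MLP cancels & two & one\\
Location of the output & alternates with depth & always the middle block\\
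Induction on position & used & not used\\
\bottomrule
\end{tabular}
\end{table}

\section{Representing Transformers}
\label{sec:repr}

\begin{informal}[informal]
Without normalization, every width-$d'$ Transformer runs in the middle third of a width-$3d'$ \RT{} of equal depth, with identical attention scores and layer outputs.
\end{informal}

The layer input has two uses. It supplies the keys and values, so it should survive until the end of the layer. It also receives the residual updates, so it should change. We therefore keep it twice. Attention reads the left copy, and the residual updates go to the middle copy, where the architecture's own skip connection forms $x'_i+a'_i$. The only extra work is to duplicate the result into the right block, from which the next layer will read. The two outer blocks thus follow the familiar programming pattern of double buffering. Appendix~\ref{app:sim} contains the formal statement and its proof.

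\section{Training Stability through Random Permutations}
\label{sec:stab}

The second theorem of \citet{oncescu2026} concerns a single layer with uniform attention and no MLP.

\begin{theorem}
\label{thm:stab}
Let $\alpha$ be a scalar and $V$ a square matrix, and define $z_1,\ldots,z_n$ from $x_1,\ldots,x_n$ by
\[
z_k=x_k+\frac{\alpha}{k}\Big(Vx_k+V\sum_{j=1}^{k-1}z_j\Big).
\]
Write ${k\brack r}$ for the number of permutations of $k$ elements with $r$ cycles. For $2\le k\le n$,
\[
\frac{\partial z_k}{\partial x_1}=\frac1{k!}\sum_{r=1}^k{k\brack r}\alpha^rV^r.
\]
\end{theorem}

The right-hand side is the mean of $(\alpha V)^{\cyc(\pi)}$, where $\pi$ is a uniform permutation of $k$ elements and $\cyc(\pi)$ is its number of cycles. Deleting the cycle through a fixed element leaves $j$ elements, with each $j\in\{0,\ldots,k-1\}$ having probability $1/k$. These probabilities are the weights of uniform attention, and the deleted cycle accounts for one factor of $\alpha V$. Appendix~\ref{app:stab} carries out this count.

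Being a mean of powers of $\alpha V$, the gradient has norm at most $\sup_{r\ge1}\|(\alpha V)^r\|$. This bound is independent of $k$ and is finite when $\alpha V$ has spectral radius below $1$, which recovers the stability conclusion of the original paper.

\section{Related Work}

\paragraph{Simulation with reserved coordinates.}
Using groups of coordinates as registers is a standard technique; an example is the register model of \citet{kidger2020}. \citet{xie2026} use it to simulate a $T$-layer Transformer by a looped one, with $T+1$ data blocks and a clock. Their constraint is weight sharing across depth, while the constraint here is the source of the keys and values within a layer.

\paragraph{Gradients under diffuse attention.}
\citet{chowdhury2026} studies uniform causal attention in ordinary Transformers through powers of the Ces\`aro matrix. \citet{horbatko2026} studies Jacobian tails in a different architecture with attention feedback.

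\paragraph{Cycles of permutations.}
The uniform length of the cycle through a given element, and the recurrences obtained by deleting that cycle, are classical. \citet[Lemma~4.1]{ford2022} gives a much more general identity of this kind. Our only addition is to match such a recurrence directly with the gradient recurrence.

\section{Discussion and Conclusion}
An \RT{} layer behaves as an ordinary Transformer layer whenever its key and value maps ignore its own updates. Two alternating copies of the residual stream arrange this at every depth. Like the original formal theorem, our statement concerns architectures without normalization. With RMS normalization, a persistent value depends on the norm of the entire output, so protecting one block no longer suffices.

\begin{thebibliography}{8}

\bibitem[Chowdhury(2026)]{chowdhury2026}
B.~D. Chowdhury.
\newblock Lost in the middle at birth: An exact theory of transformer position bias.
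\newblock arXiv:2603.10123, 2026.

\bibitem[Ford(2022)]{ford2022}
K.~Ford.
\newblock Cycle type of random permutations: A toolkit.
\newblock \emph{Discrete Analysis}, 2022. arXiv:2104.12019.

\bibitem[Horbatko(2026)]{horbatko2026}
L.~Horbatko.
\newblock Sessa: Selective state space attention.
\newblock arXiv:2604.18580, 2026.

\bibitem[Kidger and Lyons(2020)]{kidger2020}
P.~Kidger and T.~Lyons.
\newblock Universal approximation with deep narrow networks.
\newblock In \emph{COLT}, 2020. arXiv:1905.08539.

\bibitem[Oncescu et~al.(2026)]{oncescu2026}
C.-A. Oncescu, D.~Morwani, S.~Jelassi, A.~Meterez, M.~Kwun, and S.~Kakade.
\newblock The Recurrent Transformer: Greater effective depth and efficient decoding.
\newblock arXiv:2604.21215, 2026.

\bibitem[Petersen and Zech(2024)]{petersen2024}
P.~Petersen and J.~Zech.
\newblock Mathematical theory of deep learning.
\newblock arXiv:2407.18384, 2024.

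\bibitem[Vaswani et~al.(2017)]{vaswani2017attention}
A.~Vaswani, N.~Shazeer, N.~Parmar, et~al.
\newblock Attention is all you need.
\newblock In \emph{NeurIPS}, 2017.

\bibitem[Xie et~al.(2026)]{xie2026}
Q.~Xie, F.~Niu, J.~He, H.~Qiu, Q.~Zheng, X.~Wu, B.~Chong, and T.~He.
\newblock Expressivity gains and frozen-KV bottlenecks in looped transformers.
\newblock arXiv:2612.12433, 2026.

\end{thebibliography}

\appendix

\section{Simulating Transformers in the Middle Block}
\label{app:sim}

\subsection{Theorem Statement}

Write vectors of $\R^{3d'}$ as triples of blocks in $\R^{d'}$.

\begin{theorem}[Transformer Generalization]
\label{thm:sim}
For the norm-free architectures of Section~\ref{sec:arch}, let a Transformer of width $d'$ and any depth be given. There is an \RT{} of width $3d'$ and the same depth with the following property. For every input sequence, embedded by $x'\mapsto(x';x';0)$, and at every layer and position,
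\begin{enumerate}
\item[(i)] the two models have the same attention scores, and
\item[(ii)] the middle block of the \RT{} layer's output equals the Transformer layer's output.
\end{enumerate}
The Transformer's queries, keys, values, attention outputs and MLP outputs are likewise the middle blocks of their \RT{} counterparts.
\end{theorem}

\subsection{Proof}

\paragraph{The layer.}
Given a Transformer layer $(Q',K',V',\MLP')$, set
\begin{align}
W(c;s;b)&=(0;\ W'c;\ 0)\qquad\text{for each of }W=Q,K,V, \label{eq:proj}\\
\MLP(c;s;b)&=\big(0;\ \MLP'(s);\ s+\MLP'(s)-b\big). \label{eq:mlp}
\end{align}
Suppose the inputs are $x_i=(x'_i;x'_i;b_i)$ with arbitrary $b_i$. All values and all MLP outputs have left block $0$, and $a_i$ is an average of values. Hence $z_i$, like $x_i$, has left block $x'_i$. By (\ref{eq:proj}), every query, key and value, whether temporary or persistent, is therefore the Transformer's own, padded with zeros on both sides. So the scores agree, $a_i=(0;a'_i;0)$, and the two residual updates are
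\[
(x'_i;\ x'_i;\ b_i)
\ \xrightarrow{\ \text{attention}\ }\
(x'_i;\ x'_i+a'_i;\ b_i)
\ \xrightarrow{\ \MLP\ }\
(x'_i;\ y'_i;\ y'_i).
\]

\paragraph{Stacking.}
Read from right to left, this output is $(y'_i;y'_i;x'_i)$, which is the required input form for the next layer. Use (\ref{eq:proj})--(\ref{eq:mlp}) in odd layers, and the same formulas with the blocks listed from right to left in even layers. The embedded input has the required form for the first layer, so the argument above applies to each layer in turn. \qed

\subsection{Remarks}
The proof is complete; the following remarks concern its implementation.

\paragraph{Remark (size of the MLP).}
As in the original construction, (\ref{eq:mlp}) is one copy of $\MLP'$ between linear maps, plus a linear term. Suppose $\MLP'$ has one hidden layer of $m$ units whose activation satisfies $\sigma(t)-\sigma(-t)=t$. This standard identity holds for ReLU, GELU and SiLU; see \citet[Lemma~5.1]{petersen2024} for its use with ReLU. Since $s-b=\sigma(s-b)-\sigma(b-s)$, the map (\ref{eq:mlp}) is then a network of the same type with $m+2d'$ hidden units. The linear term of the original construction has rank $2d'$, so the same device gives $m+4d'$ units there.

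\paragraph{Remark (zero-padded inputs).}
The embedding $(x';x';0)$ amounts to repeating the embedding table. To start from $(x';0;0)$ instead, replace only the first layer's MLP by
\[
(c;s;b)\mapsto\big(0;\ c+\MLP'(c+s);\ c+s+\MLP'(c+s)\big).
\]
The left block is still never written, so that layer computes $(x'_i;0;0)\to(x'_i;a'_i;0)\to(x'_i;y'_i;y'_i)$. Conclusions (i) and (ii) follow as before.

\section{Training Stability by Deleting a Cycle}
\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $A=\alpha V$ and $J_k=\partial z_k/\partial x_1$. Differentiating the definition gives $J_1=I+A$ and
\begin{equation}
\label{eq:rec}
J_k=\frac Ak\Big(I+A+\sum_{j=2}^{k-1}J_j\Big)\qquad(k\ge2),
\end{equation}
which determines $J_2,J_3,\ldots$ uniquely. Let $P_k$ be the mean of $A^{\cyc(\pi)}$ over all permutations $\pi$ of $\{1,\ldots,k\}$, so that $P_0=I$ and $P_1=A$. The claim is that $J_k=P_k$ for $k\ge2$.

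A cycle through $k$ that omits exactly $j$ elements is specified by listing its other $k-1-j$ members in order, which can be done in $(k-1)!/j!$ ways. The omitted elements are permuted arbitrarily. Hence
\[
P_k=\frac1{k!}\sum_{j=0}^{k-1}\frac{(k-1)!}{j!}\,A\cdot j!\,P_j
=\frac Ak\Big(I+A+\sum_{j=2}^{k-1}P_j\Big)\qquad(k\ge2).
\]
This is recurrence (\ref{eq:rec}), so $J_k=P_k$.
\end{proof}

\end{document}
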